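# Boltzmann Tree Search Analysed with Count-Weighted Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte-Carlo Tree Search (MCTS) methods are often judged by how quickly their simple regret vanishes. Painter, Baioumy, Hawes and Lacerda showed that it vanishes exponentially for Boltzmann Tree Search (BTS) and Decaying ENtropy Tree Search (DENTS). However, their proof is long, because it carries tail bounds through every level of the tree. In this paper, we obtain the same theorem from one deterministic inequality and one application of the Azuma–Hoeffding inequality. The idea is to multiply the error at each node by its number of visits. The proof gives explicit constants, allows ties between optimal actions, and also yields a rate for decaying temperatures.

## 1 Introduction

An agent with a simulator of a Markov Decision Process (MDP) can plan by growing a search tree from sampled trials. When only the final recommendation is executed, the natural measure of the planner is its *simple regret*, the value lost by following that recommendation.

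Painter et al. [1] proposed two such planners, BTS and DENTS, which combine Boltzmann action sampling with Bellman backups. Their main theorem says that the expected simple regret after $n$ trials is at most $C\exp(-kn)$, and that the root estimate converges to the optimal value. Their proof shows that every node becomes accurate, and repeatedly converts bounds in one visit count into bounds in another.

In this work, we follow the *count-weighted error* $N(s)|\hat V(s)-V(s)|$ instead. It obeys a linear recursion on every run of the algorithm, even at nodes that have never been visited. Probability is needed only after this recursion has been solved.

Our contributions are: (1) a short, self-contained proof of Theorems 4.1 and 4.2 of [1]; (2) explicit constants, valid for any search policy whose action probabilities are bounded below; and (3) as immediate consequences, rates for the Alias method and for arbitrary temperature schedules.

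## 2 Background

### 2.1 Markov Decision Processes

An MDP $\mathcal M$ has states $\mathcal S$, actions $\mathcal A$, transition probabilities $p(s'|s,a)$, rewards $R(s,a)$ and an initial state $s_0$. The horizon $H\ge1$ counts the decisions. Write $\mathrm{Succ}(s,a)$ for the support of $p(\cdot|s,a)$. The sets $\mathcal A$ and $\mathrm{Succ}(s,a)$ are finite, as is implicit in [1] (see Section 4.4).

As in [1], a state is identified with the trajectory leading to it. The MDP then unrolls into a finite *full tree*, in which the children of $s$ are the pairs $(s,a)$ and the children of $(s,a)$ are the states of $\mathrm{Succ}(s,a)$. Let $m$ be the number of its non-root nodes, of both kinds. A state has depth $t$ if it is reached after $t$ actions, and states of depth $H$ are *terminal*.

The values of a policy $\sigma$ are zero at terminal states, and elsewhere satisfy

$$
V^\sigma(s)=\sum_a\sigma(a|s)Q^\sigma(s,a),\qquad Q^\sigma(s,a)=R(s,a)+\sum_{s'}p(s'|s,a)V^\sigma(s'). \tag{1}
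$$

Sums over $s'$ always range over $\mathrm{Succ}(s,a)$. Let $\pi^*$ be a policy that is optimal from every state. Its values $V^*,Q^*$ satisfy $V^*(s)=\max_aQ^*(s,a)$.

### 2.2 Monte-Carlo tree search

The search tree starts as $\mathcal T^0=\{s_0\}$. Trial $i$ descends from $s_0$, drawing successors from $p$ and actions from a *search policy* $\pi^i$ determined by the earlier trials. It stops at the first state that is terminal or outside $\mathcal T^{i-1}$, and this state is included in $\mathcal T^i$. For a node $y$ of the full tree, $N(y)$ counts the trials that have visited $y$. Thus $N(s,a)=\sum_{s'}N(s')$, and $N(s_0)=n$ after $n$ trials.

Terminal states have estimate $\hat V=0$. Other states receive initial estimates $\hat V(s)$ and $\hat Q(s,a)$ on entering the tree. These may come from fixed functions or from rollouts. We use only that their absolute values are at most a constant $B_0>0$, which holds in both cases. Outside the search tree we put $\hat V=0$.

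After the counts are updated, the following *Bellman backups* are applied at each pair $(s,a)$ of the trial, deepest first:

$$
\hat Q(s,a)\leftarrow R(s,a)+\sum_{s'}\frac{N(s')}{N(s,a)}\hat V(s'),\qquad \hat V(s)\leftarrow\max_{a'}\hat Q(s,a'). \tag{2}
$$

We call this a *Bellman MCTS process*, whatever the search policy.

**DENTS.** Fix a temperature $\alpha>0$, an exploration parameter $\epsilon>0$ and a weight function $\beta$. With $\lambda_s=\min(1,\epsilon/\log(e+N(s)))$, the search policy of DENTS is

$$
\pi(a|s)=(1-\lambda_s)\rho(a|s)+\frac{\lambda_s}{|\mathcal A|},\qquad \rho(a|s)\propto\exp\left(\frac{\hat Q(s,a)+\beta(N(s))\mathcal H_Q(s,a)}{\alpha}\right). \tag{3}
$$

The entropy values start at zero. With $\mathcal H$ denoting Shannon entropy, they are backed up by

$$
\mathcal H_Q(s,a)\leftarrow\sum_{s'}\frac{N(s')}{N(s,a)}\mathcal H_V(s'),\qquad \mathcal H_V(s)\leftarrow\mathcal H(\pi(\cdot|s))+\sum_{a'}\pi(a'|s)\mathcal H_Q(s,a'). \tag{4}
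$$

**BTS.** This is DENTS with $\beta=0$.

### 2.3 Simple regret

After $n$ trials, the recommendation $\psi^n$ selects an action maximising $\hat Q(s,\cdot)$ at each non-terminal $s\in\mathcal T^n$, with ties broken arbitrarily. At any other state it acts uniformly, as in [1], or selects an arbitrary action. Its simple regret is

$$
\mathrm{reg}(s_0,\psi^n)=V^*(s_0)-V^{\psi^n}(s_0).
$$

Only finitely many policies are deterministic or uniform at each state. Let $\Delta$ be the smallest positive simple regret among them, with $\Delta=1$ if there is none. The simple regret of $\psi^n$ is therefore either zero or at least $\Delta$.

## 3 Limitations of the prior analysis

The proof in [1, Appendix E] reaches the DENTS theorem through twelve auxiliary statements, together with the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities. After bounding the action probabilities below, it:

1. translates tail bounds between the counts $N(s')$, $N(s,a)$ and $N(s)$;
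2. bounds the errors of the empirical transition probabilities;
3. propagates concentration through both backups;
4. uses action gaps to bound the regret of a single decision; and
5. runs another induction to pass from single decisions to policies.

This route also has delicate points. The counts in the tail bounds are random, and the actions being counted are chosen adaptively. The gap arguments separate one optimal action from all the others, so ties need additional care.

Much of this work comes from requiring every node to be accurate. Yet a state enters its parent's backup in proportion to its count, so a large error at a rarely visited state does little harm. Keeping the count attached to the error lets us replace the five steps with one deterministic induction and one tail bound.

## 4 Boltzmann search

We now state the two theorems, numbered as in [1]. Complete proofs are in Appendix A.

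### 4.1 Boltzmann Tree Search

**Theorem 4.1.** *For every MDP $\mathcal M$ and all $\alpha,\epsilon>0$, there are $C,k>0$ such that, for all $n\ge1$ and $\delta>0$, BTS after $n$ trials satisfies*

$$
\mathbb E[\mathrm{reg}(s_0,\psi^n)]\le Ce^{-kn},\qquad \Pr\big(|\hat V(s_0)-V^*(s_0)|\ge\delta\big)\le Ce^{-k\delta^2n}. \tag{5}
$$

*Moreover, $\hat V(s_0)\to V^*(s_0)$ in probability and almost surely.*

*Proof.* Take $\beta=0$ in Theorem 4.2. ∎

### 4.2 Decaying Entropy Tree Search

**Theorem 4.2.** *For every MDP $\mathcal M$, all $\alpha,\epsilon>0$ and every bounded function $\beta$, there are $C,k>0$ such that DENTS satisfies (5) for all $n\ge1$ and $\delta>0$. Moreover, $\hat V(s_0)\to V^*(s_0)$ in probability and almost surely.*

*Proof outline.* All values are bounded by a constant $B$, and all action probabilities are at least a constant $\eta>0$ (Lemma A.1). For each node $y$, let $Z(y)$ be its count minus the sum of the probabilities with which it could have been drawn on visits to its parent. For both $\sigma=\pi^*$ and $\sigma=\psi^n$, every run satisfies

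$$
n\,|\hat V(s_0)-V^\sigma(s_0)|\le 2B\eta^{-H}\sum_{y\ne s_0}\big(1+|Z(y)|\big)
$$

(Lemma A.3). Each $Z(y)$ is a martingale with increments in $[-1,1]$. Hence, outside an event of exponentially small probability, $\hat V(s_0)$ is less than $\Delta/2$ from both $V^*(s_0)$ and $V^{\psi^n}(s_0)$. The regret is then zero. ∎

### 4.3 Using other search policies

The proof uses the search policy only through $\eta$, so it covers two variants discussed in [1]. The first is the Alias method, where a node samples from a stored policy that is refreshed only occasionally. The second is a decaying temperature, for which [1] notes consistency without giving a rate.

**Corollary 4.3.** *(a) Theorem 4.2 remains true if each node samples from a previously computed copy of (3), with the copy determined by the earlier trials.*

*(b) Replace $\rho$ in (3) by any policy determined by the earlier trials, for example by using a varying temperature or an unbounded $\beta$. Then, for some $C,k>0$ and all $n\ge1$,*

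$$
\mathbb E[\mathrm{reg}(s_0,\psi^n)]\le C\exp\left(-\frac{kn}{(\log(e+n))^{2H}}\right).
$$

### 4.4 Limitations and benefits

The analysis has three main limitations: (1) its constants are far too pessimistic to guide parameter tuning; (2) it concerns Bellman backups, and does not address the average-return variants in [1]; and (3) it needs finite branching.

The last assumption cannot be dropped from the theorem. Take $H=2$ and two actions. Let both root actions pay $0$ and produce outcome $j\ge1$ with probability $2^{-j}$, after which the two actions pay $0$ and $1$. Outcome $j$ is unseen after $n$ trials with probability $(1-2^{-j})^n$, and acting uniformly there loses $2^{-j-1}$. The expected regret is thus at least $2^{-j-1}(1-2^{-j})^n$ for every $j$, which excludes any exponential bound.

The benefits, besides brevity, are: (1) we never condition on a visit count or prove that a state is visited often; (2) one lemma handles both the value estimate and the recommendation, including ties; and (3) the bound on the value estimate involves neither a gap nor a smallest transition probability.

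## 5 Related work

The algorithms and the main theorem are due to Painter et al. [1], who build on the maximum entropy search of Xiao et al. [2]. The observation that bounded estimates keep Boltzmann probabilities away from zero is also from [1], and we reprove it in Lemma A.1. Theirs is the only earlier proof of the theorem that we know.

Bubeck et al. [3] obtain exponentially small simple regret for uniform exploration in bandits. Feldman and Domshlak [4] obtain it in MDPs with BRUE, by an induction on tail bounds conditioned on visit counts. Their preliminary examples also use gaps between whole policies, as we do. Their MaxBRUE algorithm [5] combines uniform sampling with Bellman backups. More recently, Luong et al. [6] give node-by-node exponential concentration for a variance-driven search.

Our ingredients have familiar precedents. Errors scaled by counts appear in the analysis of UCB-based search by Shah et al. [7], and Santos et al. [8] split such errors over successor states. Both use them within tail bounds that are propagated level by level. Comparing a policy's values in an empirical and a true model is the idea of the simulation lemma of Kearns and Singh [9]. Comparing counts with accumulated sampling probabilities is also standard; see, for example, Jonsson et al. [10]. What we add is to carry the count-weighted error through the maximum as well as the average, on each individual run, so that the induction contains no probability.

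## 6 Conclusion

We proved the exponential convergence of BTS and DENTS by bounding $n$ times the root error in terms of finitely many martingales. The argument applies to any Bellman MCTS process whose action probabilities are bounded below. It would be interesting to find a similar inequality for average-return backups.

## A Proofs

The proofs come in four parts:

1. Section A.1 attaches a martingale to each node;
2. Section A.2 bounds the values and action probabilities, and states the one concentration inequality that we use;
3. Section A.3 proves the count-weighted inequality and deduces a general convergence result;
4. Section A.4 specialises it to DENTS.

### A.1 The MCTS stochastic process

Let $X_i(y)$ indicate that trial $i$ visits the node $y$ of the full tree. For a non-root node $y$ with parent $x$, let $q_i(y)$ be the probability with which trial $i$ continues to $y$ if it reaches $x$:

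$$
q_i(s,a)=\begin{cases}\pi^i(a|s)&\text{if }s\in\mathcal T^{i-1},\\0&\text{otherwise,}\end{cases}\qquad q_i(s')=p(s'|s,a)\quad\text{for }s'\in\mathrm{Succ}(s,a).
$$

These numbers are determined by the history $\mathcal F_{i-1}$ of the process before trial $i$. Since $y$ can be reached only through $x$, we have $\mathbb E[X_i(y)\mid\mathcal F_{i-1}]=q_i(y)\,\mathbb E[X_i(x)\mid\mathcal F_{i-1}]$. Therefore

$$
Z_n(y)=\sum_{i=1}^n\big(X_i(y)-q_i(y)X_i(x)\big) \tag{6}
$$

is a martingale with increments in $[-1,1]$. When $n$ is fixed we write $Z(y)$, and take all counts and estimates at the end of trial $n$.

### A.2 Preliminaries

Put $R_{\max}=\max|R(s,a)|$ over the full tree, and $B=B_0+HR_{\max}$.

**Lemma A.1.** *In any Bellman MCTS process, all of $\hat V,\hat Q,V^\sigma,Q^\sigma$ lie in $[-B,B]$. For DENTS with bounded $\beta$, the policy (3) always satisfies*

$$
\pi(a|s)\ge\frac{e^{-2L}}{|\mathcal A|},\qquad\text{where}\quad L=\frac{B+\|\beta\|_\infty H\log|\mathcal A|}{\alpha}.
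$$

*Proof.* Policy values are at most $HR_{\max}$ in absolute value. At depth $t$, the bounds

$$
|\hat V|,|\hat Q|\le B_0+(H-t)R_{\max},\qquad 0\le\mathcal H_V\le(H-t)\log|\mathcal A|,\qquad 0\le\mathcal H_Q\le(H-t-1)\log|\mathcal A|
$$

hold initially. The backups (2) and (4) preserve them, because the weights $N(s')/N(s,a)$ sum to one and $0\le\mathcal H\le\log|\mathcal A|$. The exponents in (3) thus lie in $[-L,L]$, so $\rho(a|s)\ge e^{-2L}/|\mathcal A|$. Mixing with the uniform distribution preserves this bound. ∎

**Theorem A.2** (Azuma–Hoeffding [11]). *If $(M_n)$ is a martingale with $M_0=0$ and increments in $[-1,1]$, then $\Pr(|M_n|\ge u)\le2\exp(-u^2/(2n))$ for all $n\ge1$ and $u>0$.*

### A.3 General value convergence result

Throughout this subsection, fix $n\ge1$ and a number $\eta\in(0,1]$. Consider a Bellman MCTS process in which $\pi^i(a|s)\ge\eta$ for all $i\le n$, all non-terminal $s\in\mathcal T^{i-1}$ and all $a$.

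Every visit to $s$, except possibly the first, finds $s$ already in the search tree. So (6) gives $N(s,a)-Z(s,a)\ge\eta(N(s)-1)$, and hence

$$
\eta N(s)\le N(s,a)+1+|Z(s,a)|. \tag{7}
$$

For a state $s$, let $D(s)=\sum_y(1+|Z(y)|)$, where $y$ ranges over the nodes strictly below $s$ in the full tree.

**Lemma A.3.** *Let $\sigma$ be $\pi^*$ or $\psi^n$, and write $d(s)=|\hat V(s)-V^\sigma(s)|$. On every run, each state $s$ of depth $t$ satisfies*

$$
\eta^{H-t}N(s)\,d(s)\le2B\,D(s).
$$

*Proof.* We use backward induction on $t$. At terminal states $d(s)=0$. At other states $d(s)\le2B$ and $D(s)\ge1$, which settles the case $N(s)\le1$.

Suppose then that $s$ is non-terminal and $N(s)\ge2$, so $s$ has been backed up. The inputs to a backup change only in trials that perform that backup. Hence $\hat V(s)=\max_a\hat Q(s,a)$, and for every action $a$,

$$
N(s,a)\hat Q(s,a)=N(s,a)R(s,a)+\sum_{s'}N(s')\hat V(s'). \tag{8}
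$$

For an untried action, (8) reads $0=0$.

Choose an action $a$ with $d(s)\le|\hat Q(s,a)-Q^\sigma(s,a)|$. For $\sigma=\psi^n$, the recommended action gives equality. For $\sigma=\pi^*$, such an action exists because $|\max f-\max g|\le\max|f-g|$.

By (6), $N(s,a)p(s'|s,a)=N(s')-Z(s')$. Multiplying the equation for $Q^\sigma$ in (1) by $N(s,a)$ and subtracting it from (8) therefore gives

$$
N(s,a)\big(\hat Q(s,a)-Q^\sigma(s,a)\big)=\sum_{s'}\Big[N(s')\big(\hat V(s')-V^\sigma(s')\big)+Z(s')V^\sigma(s')\Big]. \tag{9}
$$

Now multiply (7) by $d(s)\le2B$, and use the choice of $a$ together with (9):

$$
\begin{aligned}
\eta N(s)d(s)&\le N(s,a)d(s)+2B\big(1+|Z(s,a)|\big)\\
&\le\sum_{s'}\big[N(s')d(s')+B|Z(s')|\big]+2B\big(1+|Z(s,a)|\big).
\end{aligned}
$$

Finally, multiply by $\eta^{H-t-1}\le1$ and apply the induction hypothesis to each $s'$:

$$
\eta^{H-t}N(s)d(s)\le2B\Big(\sum_{s'}\big[D(s')+|Z(s')|\big]+1+|Z(s,a)|\Big)\le2B\,D(s).\qquad∎
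$$

The lemma holds run by run, so it does not matter that $\psi^n$ depends on the samples.

**Theorem A.4.** *Let $\kappa=\eta^{2H}/(32B^2m^2)$. For every $\delta>0$,*

$$
\Pr\big(|\hat V(s_0)-V^*(s_0)|\ge\delta\big)\le2m\,e^{-\kappa\delta^2n},\qquad \mathbb E[\mathrm{reg}(s_0,\psi^n)]\le4Bm\,e^{-\kappa\Delta^2n/4}.
$$

*Proof.* Let $W$ be the larger of $|\hat V(s_0)-V^*(s_0)|$ and $|\hat V(s_0)-V^{\psi^n}(s_0)|$. Since $N(s_0)=n$, Lemma A.3 gives $\eta^HnW\le2BD(s_0)$. If $W\ge\delta$, then one of the $m$ terms $1+|Z(y)|$ of $D(s_0)$ is at least

$$
v=\frac{\eta^Hn\delta}{2Bm}.
$$

For each $y$ this has probability at most $2\exp(-v^2/(8n))$. Indeed, for $v\ge2$ we apply Theorem A.2 with $u=v/2$, and for $v<2$ the bound exceeds one. A union bound gives

$$
\Pr(W\ge\delta)\le2m\,e^{-\kappa\delta^2n}, \tag{10}
$$

which proves the first claim.

The regret is at most $2W$ by the triangle inequality. It is also at most $2B$, and is either zero or at least $\Delta$. Its expectation is therefore at most $2B\Pr(W\ge\Delta/2)$, and (10) proves the second claim. ∎

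### A.4 DENTS results

*Proof of Theorem 4.2.* By Lemma A.1, Theorem A.4 applies for every $n$ with the same $\eta=e^{-2L}/|\mathcal A|$. This gives (5) with

$$
C=2m\max(1,2B),\qquad k=\frac{\eta^{2H}}{32B^2m^2}\min\left(1,\frac{\Delta^2}{4}\right).
$$

For each $\delta>0$, the second bound in (5) is summable over $n$. So $\hat V(s_0)\to V^*(s_0)$ in probability and, by the Borel–Cantelli lemma, almost surely. ∎

*Proof of Corollary 4.3.* (a) The bounds in Lemma A.1 hold whichever action distributions are used for sampling and in (4). Every stored copy of (3) thus has the same lower bound $\eta$, and the preceding proof applies.

(b) During the first $n$ trials $N(s)\le n$, so the uniform term of (3) alone is at least

$$
\eta=\frac{\min(1,\epsilon)}{|\mathcal A|\log(e+n)}.
$$

Apply Theorem A.4 with this $\eta$. ∎
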